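# Tight approximation ratios for bounded uncertainty reduction under budget constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Arslan and Poss showed that a min-max combinatorial problem with unconstrained uncertainty reduction is essentially as easy as its deterministic counterpart. We extend this result to reductions limited by $m$ budget constraints and determine exactly what is lost in the worst case. We assume nonnegative data, a fixed number of linking constraints in the uncertainty set, and that a reduction divides the largest cost of an item by at most $\rho$. For every polynomially solvable deterministic problem, we obtain in polynomial time the ratio $\rho-(\rho-1)/m$ for $m\ge2$. We obtain $(1+\sqrt\rho)/2$ for one cardinality constraint and, if $\rho$ is fixed, for one knapsack constraint. For all $m\ge1$ and rational $\rho>1$, any smaller ratio is NP-hard to achieve for some polynomially solvable deterministic problem. Under the Small Set Expansion Hypothesis, minimum cut is such a problem.

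*Keywords:* combinatorial optimization, robust optimization, uncertainty reduction, approximation algorithms, NP-hardness

## 1. Introduction

We study the problem

$$\mathrm{OPT}=\min_{x\in X,\;y\in Y}F(x,y),\qquad F(x,y)=c^\top x+\max_{\xi\in\Xi(x)}(f+\xi)^\top y, \tag{UR-Min-Max}$$

where $X,Y\subseteq\{0,1\}^n$ are nonempty and

$$\Xi(x)=\{\xi\in\mathbb R^n_+\mid D\xi\le d,\ \xi\le v+w\circ(e-x)\}.$$

Here $v,w\ge0$ and $e$ is the all-ones vector, so that choosing $x_j=1$ lowers the bound on $\xi_j$ from $v_j+w_j$ to $v_j$. Throughout, the data are rational, the sets $\Xi(x)$ are nonempty, and the number $s$ of rows of $D$ is fixed. The deterministic counterpart is

$$\min_{y\in Y}\ \tilde f^\top y, \tag{Combinatorial}$$

and we call it polynomially solvable if it is so for cost vectors $\tilde f$ of arbitrary sign.

Reducing uncertainty usually consumes limited resources. We therefore take

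$$X=\{x\in X_0\mid Bx\le b\},\qquad B\in\mathbb Q_+^{m\times n},\quad b\in\mathbb Q_+^m,$$

the main case being $X_0=\{0,1\}^n$. Our approximation results need the following assumption.

**Assumption 1.** We have $c,f,d\ge0$, and $X_0\subseteq\{0,1\}^n$ is closed under setting components to zero. For some rational $\rho>1$ we have $w\le(\rho-1)u$, where $u=f+v$ if $D\ge0$ and $u=v$ otherwise.

For $D\ge 0$, the last condition reads $f_j+v_j+w_j\le\rho(f_j+v_j)$.

The model is due to Nohadani and Sharma [13]. Building on the method of Bertsimas and Sim [4], Arslan and Poss [2] proved that $n+1$ deterministic problems suffice when $s=1$ and $X=\{0,1\}^n$. They handle constraints on $x$ when $D\ge0$ and a matrix coupling the formulations of $X$ and $Y$ is totally unimodular (TU). Their subproblems have diagonal interaction costs in the sense of [10], and are also polynomial for two matroids [8]. A limited number of upgrades can be handled exactly for assignment with multiplicative costs [1], and exact methods for a related recoverable model appear in [3].

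In general, one cardinality constraint makes (UR-Min-Max) NP-hard, because the problem then contains network flow interdiction [18, 6]. The work closest to our algorithm is the Lagrangian method of Burch et al. [5] for that problem, which approximates either the cost or the budget. For an arbitrary $Y$ and budgets that must be respected, the only earlier guarantee we know is the ratio $\rho$, obtained by reducing nothing.

We find the best ratio that can be guaranteed for all polynomially solvable deterministic problems, unless P = NP. For $X_0=\{0,1\}^n$ and under Assumption 1, it is as follows.

| Constraints on $x$ | Best ratio | Running time |
|---|---|---|
| none [2] | $1$ | polynomial |
| one cardinality constraint | $(1+\sqrt\rho)/2$ | polynomial |
| one knapsack constraint | $(1+\sqrt\rho)/2$ | polynomial for fixed $\rho$ |
| $m\ge2$ knapsack constraints | $\rho-(\rho-1)/m$ | polynomial, with $m$ and $\rho$ in the input |

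Section 2 collects the cases that can be solved exactly when $m=0$. Section 3 adds budgets to any of them and attains the ratios above, with no additional $\varepsilon$. It also gives the ratio when budgets may be exceeded by a factor $\beta$. Section 4 proves matching lower bounds for every $m$, $\rho$ and $\beta$, and Section 5 concludes.

## 2. Polynomial-time special cases

This section adapts known arguments to the form we need. Let $D_j$ be column $j$ of $D$. Let $\Theta$ be the set of points $\theta\in\mathbb R^s_+$ that are the unique solution of $s$ equations chosen among $\theta_i=0$, $D_j^\top\theta=0$ and $D_j^\top\theta=1$. Then $|\Theta|=O(n^s)$, and $|\Theta|\le n+1$ if $s=1$. Given $\theta$, write $\pi_j(t)=[t-D_j^\top\theta]^+$ and

$$G_\theta(x,y)=d^\top\theta+c^\top x+f^\top y+\sum_{j\in[n]}\big(v_j+w_j(1-x_j)\big)\pi_j(y_j).$$

**Proposition 1** (see [2, 14]). *For binary $x$ and $y$, $F(x,y)=\min_{\theta\in\Theta}G_\theta(x,y)$.*

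*Proof.* Linear programming duality gives $F(x,y)=\min_{\theta\ge0}G_\theta(x,y)$. The hyperplanes above divide $\mathbb R^s_+$ into pointed polyhedra, on each of which $G_\theta(x,y)$ is affine in $\theta$. The minimum is thus attained at a vertex of one of them. □

Since $\pi_j(y_j)=\pi_j(0)+(\pi_j(1)-\pi_j(0))y_j$ and $\pi_j(1)\ge\pi_j(0)$, minimizing $G_\theta$ over $X_0\times Y$ is a problem of the form

$$\min_{x\in X_0,\;y\in Y}\ \tilde c^\top x+\tilde f^\top y+\sum_{j\in[n]}r_j(1-x_j)y_j,\qquad r\ge0. \tag{Bilinear}$$

We call $(X_0,Y)$ *tractable* if (Bilinear) is polynomially solvable for all $\tilde c$, $\tilde f$ and $r\ge0$. Using large linear costs, we can then also fix variables and detect whether a fixing is infeasible.

**Proposition 2.** *The pair $(X_0,Y)$ is tractable in each of the following cases.*

1. *$X_0=\{0,1\}^n$ and* (Combinatorial) *is polynomially solvable.*
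2. *$X_0=\{x\in\{0,1\}^n\mid A^xx\le b^x\}$ and $Y=\{y\in\{0,1\}^n\mid A^yy\le b^y\}$, where $b^x,b^y$ are integral and the following matrix is TU:*
$$A'=\begin{pmatrix}A^x&0\\0&A^y\\ I&-I\end{pmatrix}.$$
3. *$X_0$ consists of the independent sets of a matroid and $Y$ of the bases of a matroid, both given by independence oracles.*

*Proof.* In case 1, optimize $x_j$ for each of the two values of $y_j$, as in [2, 10]. This leaves an affine function of $y$.

In case 2, replace $(1-x_j)y_j$ by a variable $z_j\ge\max\{0,y_j-x_j\}$, which is valid because $r\ge0$. The new constraint matrix arises from $A'$ by adding unit rows and columns and changing the signs of rows. It is TU, so the linear relaxation is exact.

For case 3, Iwamasa and Takazawa [8, Theorem 1] minimize in polynomial time the linear costs of two matroid bases plus a nonnegative weight of their intersection. Add $n$ dummy elements of zero cost, which are loops in the matroid of $Y$. The sets of size $n$ whose intersection with $[n]$ lies in $X_0$ are the bases of a matroid, and so are their complements. Apply the cited result to these complements and to $Y$. □

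**Corollary 1.** *If $m=0$ and $(X_0,Y)$ is tractable, then* (UR-Min-Max) *is solved exactly by $|\Theta|$ instances of* (Bilinear).

This follows from Proposition 1 and does not need Assumption 1. It contains both polynomial cases of [2], the second without the condition $D\ge0$.

## 3. Budget constraints

From now on $m\ge1$ and Assumption 1 holds. Let $\mu_0=1+1/\sqrt\rho$ and define

$$g(\mu)=\rho-\frac{\rho-1}{\max\{1,\mu\}},\qquad
\alpha(\kappa)=\begin{cases}\Big(1-\kappa\,\dfrac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^{-1}&\text{if }0\le\kappa\le\mu_0,\\[2mm] g(\kappa)&\text{if }\kappa\ge\mu_0.\end{cases}$$

The factor $g(\mu)$ will be the price of repairing a solution that spends $\mu$ times its budget. Note that

$$\alpha(0)=1,\qquad \alpha(1)=\frac{1+\sqrt\rho}{2},\qquad \alpha(m)=\rho-\frac{\rho-1}{m}\quad\text{for }m\ge2.$$

**Lemma 1.** *The function $1/\alpha$ is convex and decreasing on $[0,\infty)$, and $1/\alpha\le1/g$.*

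*Proof.* On $[1,\infty)$ we have $1/g(\mu)=\mu/(\rho\mu-\rho+1)$. Its derivative $-(\rho-1)/(\rho\mu-\rho+1)^2$ is negative and increasing. At $\mu_0$, the value is $1/\sqrt\rho$ and the derivative is $-(\sqrt\rho-1)/(\sqrt\rho+1)$. Hence, on $[0,\mu_0]$, the function $1/\alpha$ is the tangent to $1/g$ at $\mu_0$. This tangent lies below $1/g$ on $[1,\mu_0]$ by convexity, and on $[0,1]$ because $g=1$ there. □

The next lemma is the usual Lagrangian search, as used in [5, 9].

**Lemma 2.** *Let $(X_0,Y)$ be tractable, let $Z\subseteq X_0\times Y$ be obtained by fixing variables, and let $\theta\in\Theta$, $a\in\mathbb Q^n_+$ and $\kappa\in\mathbb Q_+$. In polynomial time, we can either conclude that no $(x,y)\in Z$ has $a^\top x\le\kappa$, or find $(x^1,y^1),(x^2,y^2)\in Z$ and $\omega_1,\omega_2\ge0$ with $\omega_1+\omega_2=1$ such that*

$$\sum_i\omega_i\,a^\top x^i\le\kappa,\qquad \sum_i\omega_i\,G_\theta(x^i,y^i)\le\min\{G_\theta(x,y)\mid (x,y)\in Z,\ a^\top x\le\kappa\}.$$

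*Proof.* We may assume that $Z\ne\emptyset$. After scaling, $G_\theta$ and $a^\top x$ take integer values of absolute value at most $U$, where $\log U$ is polynomial. For any $\lambda$, one instance of (Bilinear) gives a minimizer for

$$L(\lambda)=\min_{(x,y)\in Z}G_\theta(x,y)+\lambda a^\top x .$$

If the minimizer found at $\lambda=0$ has $a^\top x\le\kappa$, return it twice. A minimizer at $\lambda=2U+1$ minimizes $a^\top x$, so we report infeasibility if it has $a^\top x>\kappa$.

Otherwise, use bisection to maintain $0\le\lambda_1<\lambda_2$ with minimizers satisfying $a^\top x^1>\kappa\ge a^\top x^2$, until $\lambda_2-\lambda_1<1/U^2$. The breakpoints of $L$ have denominators at most $U$, so $[\lambda_1,\lambda_2]$ contains exactly one, say $\lambda^*$. Both pairs are minimizers at $\lambda^*$. Choose the weights so that $\sum_i\omega_ia^\top x^i=\kappa$. Then $\sum_i\omega_iG_\theta(x^i,y^i)=L(\lambda^*)-\lambda^*\kappa$, which is at most $G_\theta(x,y)$ for every $(x,y)\in Z$ with $a^\top x\le\kappa$. □

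Our algorithm guesses the decisions on a few items, as in Sahni's partial enumeration [16], and merges the remaining budgets into one. It then applies Lemma 2 and repairs the two solutions. A repair step of this kind is used for maximization problems in [9]. The case $\beta=1$ below produces feasible solutions.

**Theorem 1.** *Let $(X_0,Y)$ be tractable, let Assumption 1 hold, and let $\beta\ge1$ be rational. Put $\kappa=m/\beta$ and $h=\lceil(\rho-1)/(\alpha(\kappa)-1)\rceil$. In time $(4n)^h$ times a polynomial in the input size, we can compute $x\in X_0$ and $y\in Y$ with*

$$Bx\le\beta b\qquad\text{and}\qquad F(x,y)\le\alpha(\kappa)\,\mathrm{OPT}.$$

*Proof.* If $h>n$, enumerate all $4^n$ pairs. Assume then that $h\le n$.

Given $\theta\in\Theta$, let $\sigma_j(t)=w_j\pi_j(t)$. Since $c\ge0$, changing $x_j$ from 1 to 0 increases $G_\theta(x,y)$ by at most $\sigma_j(y_j)$. If $D\ge0$, then $\pi_j(y_j)\le y_j$. So in both cases of Assumption 1,

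$$G_\theta(x,y)\ \ge\ \sum_{j\in[n]}u_j\pi_j(y_j)\ \ge\ \frac1{\rho-1}\sum_{j\in[n]}\sigma_j(y_j). \tag{1}$$

*Guessing.* Enumerate all $\theta\in\Theta$, all $H\subseteq[n]$ with $|H|=h$, and all binary vectors $\bar x,\bar y$ supported in $H$. Put

$$\bar b=b-B\bar x,\qquad \tau=\min_{j\in H}\sigma_j(\bar y_j),\qquad C=\frac1{\rho-1}\sum_{j\in H}\sigma_j(\bar y_j),$$

and discard the guess unless $\bar b\ge0$. Let $Z$ be the set of $(x,y)\in X_0\times Y$ that agree with $(\bar x,\bar y)$ on $H$ and satisfy, for each $j\notin H$:

- $\sigma_j(y_j)\le\tau$;
- $x_j=0$ if $B_{lj}>0$ for some $l$ with $\bar b_l=0$.

Each condition concerns one variable, so $Z$ is empty or is obtained by fixing variables. Set $a_j=0$ for $j\in H$ and

$$a_j=\frac1\beta\sum_{l:\,\bar b_l>0}\frac{B_{lj}}{\bar b_l}\qquad\text{for }j\notin H.$$

Apply Lemma 2, and discard the guess if it reports infeasibility.

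*Repairing.* Let $(x,y)$ be one of the two pairs returned. Put $\mu=a^\top x$ and $S=\{j\notin H\mid x_j=1\}$, and write $\sigma(T)=\sum_{j\in T}\sigma_j(y_j)$. If $\mu\le1$, let $S'=S$.

If $\mu>1$, consider the continuous knapsack problem on $S$ with sizes $a_j$, profits $\sigma_j(y_j)$ and capacity 1. Taking a fraction $1/\mu$ of every item is feasible, and an optimal vertex has at most one fractional item. Dropping that item, whose profit is at most $\tau$, gives a set $S'\subseteq S$. In both cases,

$$\sum_{j\in S'}a_j\le1,\qquad \sigma(S')\ge\frac{\sigma(S)}{\max\{1,\mu\}}-\tau. \tag{2}$$

Obtain $\hat x$ from $x$ by setting the components in $S\setminus S'$ to zero. Then $\hat x\in X_0$. Moreover, $\sum_{j\in S'}B_{lj}\le\beta\bar b_l$ for every $l$. This follows from (2) if $\bar b_l>0$, and from the definition of $Z$ otherwise. Hence $B\hat x\le B\bar x+\beta\bar b\le\beta b$.

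By (1), $0\le\sigma(S)\le(\rho-1)(G_\theta(x,y)-C)$. Together with (2), this gives

$$\begin{aligned}G_\theta(\hat x,y)&\le G_\theta(x,y)+\Big(1-\frac1{\max\{1,\mu\}}\Big)\sigma(S)+\tau\\ &\le C+\tau+g(\mu)\big(G_\theta(x,y)-C\big).\end{aligned} \tag{3}$$

The algorithm returns the repaired pair with the smallest value of $F$ over all guesses. There are at most $|\Theta|(4n)^h$ guesses, which gives the running time.

*Analysis.* Let $(x^*,y^*)$ be optimal and choose $\theta\in\Theta$ with $G_\theta(x^*,y^*)=\mathrm{OPT}$. Consider the guess in which $H$ consists of $h$ indices with the largest values $\sigma_j(y^*_j)$, and $(\bar x,\bar y)$ agrees with $(x^*,y^*)$ on $H$. Since $\sum_{j\notin H}B_{lj}x_j^*\le\bar b_l$ for all $l$, we have $(x^*,y^*)\in Z$ and $a^\top x^*\le m/\beta=\kappa$.

For the two pairs of Lemma 2, put $\mu_i=a^\top x^i$ and

$$M=\min_{i\in\{1,2\}}\ g(\mu_i)\big(G_\theta(x^i,y^i)-C\big)\ \ge0 .$$

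Lemmas 2 and 1 give

$$\mathrm{OPT}-C\ \ge\ \sum_i\omega_i\big(G_\theta(x^i,y^i)-C\big)\ \ge\ M\sum_i\frac{\omega_i}{g(\mu_i)}\ \ge\ M\sum_i\frac{\omega_i}{\alpha(\mu_i)}\ \ge\ \frac M{\alpha(\kappa)} .$$

By (3) and $F\le G_\theta$, the returned value is at most

$$C+\tau+\alpha(\kappa)(\mathrm{OPT}-C)=\alpha(\kappa)\,\mathrm{OPT}+\tau-(\alpha(\kappa)-1)C .$$

Finally, $C\ge h\tau/(\rho-1)$, so the choice of $h$ ensures that $(\alpha(\kappa)-1)C\ge\tau$. □

**Corollary 2.** *Let $(X_0,Y)$ be tractable and let Assumption 1 hold. Then* (UR-Min-Max) *has a polynomial-time approximation algorithm with ratio:*

1. *$\rho-(\rho-1)/m$ if $m\ge2$, where $m$ and $\rho$ may be part of the input;*
2. *$(1+\sqrt\rho)/2$ if $m=1$ and $\rho$ is fixed;*
3. *$(1+\sqrt\rho)/2$ if $X=\{x\in X_0\mid e^\top x\le k\}$ for an integer $k\ge1$, where $\rho$ may be part of the input.*

*Proof.* Take $\beta=1$. Then $h=\lceil m/(m-1)\rceil=2$ in case 1, and $h=\lceil2\sqrt\rho+2\rceil$ in case 2.

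In case 3, repeat the proof of Theorem 1 with $H=\emptyset$, $C=\tau=0$, $Z=X_0\times Y$ and $a=e/k$. When $\mu=|S|/k>1$, let $S'$ consist of $k$ indices of $S$ with the largest values $\sigma_j(y_j)$. Then (2) holds with $\tau=0$, and the rest of the proof is unchanged. □

**Example 1.** In the experiments of [2, 13], a cost can rise by 50%, and a reduction removes one fifth of that rise. After rescaling $\xi$, we have $D\ge0$, $v=0.4f$ and $w=0.1f$, so $\rho=15/14$. With at most $k$ reductions, Corollary 2 comes within 1.8% of the optimum for any polynomially solvable deterministic problem. Reducing nothing guarantees about 7.1%.

## 4. Hardness

We now show that the ratio of Theorem 1 cannot be improved in general. We identify binary vectors with sets. The hard instances make it difficult to tell whether a solution can be spread over several budgets.

Fix $m\ge1$. We say that a class of sets $Y$ has the *gap property* if the following holds for all rationals $\varphi_0,\dots,\varphi_m\ge0$ summing to 1 and all $\delta\in(0,1)$. A polynomial-time reduction maps a SAT formula to a member $Y$ of the class, a partition of its ground set into blocks $V_0,\dots,V_m$, and an integer $K\ge1/\delta$, such that:

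- **(a)** if the formula is satisfiable, some $y\in Y$ has $|y\cap V_l|\le(\varphi_l+\delta)K$ for all $l$;
- **(b)** otherwise, every $y\in Y$ has $|y\cap V_l|\ge(1-\delta)K$ for some $l$.

Our first construction hides solutions in a list-decodable code, an idea introduced by Dobzinski and Vondrák [7] for submodular maximization. The decoding step is Sudan's [17].

**Proposition 3.** *There is a class with the gap property for which* (Combinatorial) *is polynomially solvable.*

*Proof.* Let the formula have $\nu$ variables. Choose a constant integer $N\ge2(m+1)/\delta$ such that every $N\varphi_l$ is an integer. Put $K=N^2\nu$ and $\Delta=2(m+1)N\nu$, so that $1\le\Delta\le\delta K$. Let $q\in[K,2K]$ be prime, and let each block be a copy of $\mathbb F_q^2$.

The family $Y$, described by the formula and these parameters, contains two kinds of sets of size $K$:

- all *concentrated* sets, namely those with at least $K-\Delta$ elements in one block;
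- a set $y^P$ for each polynomial $P\in\mathbb F_q[t]$ of degree less than $\nu$ whose coefficients form a satisfying 0/1 assignment. In block $l$, it contains the points $(i,P(i))$ for $0\le i<\varphi_lK$.

Properties (a) and (b) are immediate. It remains to minimize an arbitrary cost $\tilde f$ over $Y$. A cheapest concentrated set is found by sorting, once we enumerate its main block and the number of its elements outside that block.

Let $T_l$ consist of $K$ cheapest elements of $V_l$, let $\gamma_l$ be the largest cost in $T_l$, and let $l^*$ minimize $\gamma_l$. Consider a set $y^P$ and put $A=y^P\cap\bigcup_lT_l$.

Suppose first that $|A|\le\Delta$. Every element of $y^P\setminus A$ costs at least $\gamma_{l^*}$. Replacing these elements by $K-|A|$ elements of $T_{l^*}\setminus A$ gives a concentrated set that costs no more. So $y^P$ can be ignored.

Suppose now that $|A|>\Delta$. Then some $T_l$ contains more than $2N\nu$ points of the graph of $P$. For each $l$, compute by linear algebra a nonzero polynomial $Q_l(t_1,t_2)$ that vanishes on $T_l$ and has degree at most $N\nu$ in $t_1$ and at most $N$ in $t_2$. It exists because $(N\nu+1)(N+1)>K$. For the block in question, $Q_l(t,P(t))$ has degree at most $2N\nu$ and more than $2N\nu$ roots, so it is zero. Thus $t_2-P(t_1)$ divides $Q_l$.

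Each $Q_l$ has at most $N$ factors of this form. Bivariate polynomials over $\mathbb F_q$ can be factored deterministically in time polynomial in $q$ and their degrees [11]. We can therefore list at most $(m+1)N$ candidates $P$, keep those that encode satisfying assignments, and compare their sets $y^P$ with the cheapest concentrated set. □

A classical problem has the same property under the Small Set Expansion Hypothesis (SSEH) of [15]. We use the hypothesis only through the following result of Manurangsi [12] on hypergraph bisection. Under SSEH, for every $\eta>0$ it is NP-hard to distinguish between two cases for a hypergraph $(W,E)$:

- **(i)** $W$ has a bisection $(W_0,W_1)$ in which each side contains at least $(\frac12-\eta)|E|$ hyperedges;
- **(ii)** every subset of $W$ of size at most $|W|/2$ contains at most $\eta|E|$ hyperedges.

**Proposition 4.** *Under SSEH, the gap property holds for the class in which $Y$ consists of the sets of internal nodes that meet every source-sink path of a digraph.*

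*Proof.* Choose an integer $p$ and then $\eta>0$ such that $2^{-p}\le\delta$ and

$$2p\eta+(\varphi_l+2^{-p})(1+2\eta)^p\le\varphi_l+\delta\qquad\text{for all }l. \tag{4}$$

In particular, $2p\eta\le\delta$. Given a hypergraph with $|E|\ge2$, let each $V_l$ be a copy of $E^p$, and put $K=|E|^p\ge1/\delta$. Call two tuples *adjacent* if their $i$th hyperedges intersect for every $i\in[p]$. Add an arc from each tuple of $V_l$ to each adjacent tuple of $V_{l+1}$. Join the source to all of $V_0$, and all of $V_m$ to the sink.

In case (i), label a hyperedge 0 or 1 if it lies in $W_0$ or $W_1$, respectively. A tuple of labelled hyperedges receives a label in $\{0,1\}^p$. At most $2p\eta K$ tuples are unlabelled, and each label is carried by at most $(\frac12+\eta)^pK$ tuples.

Partition the labels into sets $\Lambda_0,\dots,\Lambda_m$ with $|\Lambda_l|\le\varphi_l2^p+1$. Let $y$ contain, in each $V_l$, the unlabelled tuples and those with a label in $\Lambda_l$. Adjacent labelled tuples have the same label, so every source-sink path meets $y$. By (4), property (a) holds.

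In case (ii), any two families of more than $\eta|E|$ hyperedges contain intersecting members. Otherwise their unions would be disjoint, and one of them would have size at most $|W|/2$.

It follows by induction on $p$ that any two subsets of $E^p$ of density greater than $p\eta$ contain adjacent tuples. Indeed, for each subset, more than $\eta|E|$ values of the first component have a fibre of density greater than $(p-1)\eta$. Choose one such value for each subset so that the two intersect, and apply the induction hypothesis to their fibres.

Now suppose that $y$ misses more than $2p\eta K$ nodes in every block. We claim that more than $p\eta K$ nodes of each block can be reached from the source while avoiding $y$. This is clear for $V_0$. If it holds for $V_l$, then at most $p\eta K$ nodes of $V_{l+1}$ have no reachable predecessor, so it holds for $V_{l+1}$. Thus $y\notin Y$, which proves (b). □

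For this class, (Combinatorial) is a minimum cut problem once the nodes of negative cost have been selected.

**Theorem 2.** *Fix $m\ge1$, rationals $\rho>1$ and $\beta\ge1$, and a constant $\alpha'$ with $1\le\alpha'<\alpha(m/\beta)$. There is a class of sets $Y$ for which* (Combinatorial) *is polynomially solvable, but for which it is NP-hard, under Assumption 1, to find $x\in X_0$ and $y\in Y$ with*

$$Bx\le\beta b\qquad\text{and}\qquad F(x,y)\le\alpha'\,\mathrm{OPT}.$$

*This holds even when $X_0=\{0,1\}^n$, the budgets are cardinality constraints on disjoint sets, and $c$, $v$, $D$ and $d$ are zero. Under SSEH, it holds for minimum cut.*

*Proof.* By Propositions 3 and 4, it suffices to prove hardness for any class with the gap property. Put $\kappa=m/\beta$ and

$$\psi(\mu)=1-\frac\kappa\mu+\frac{\kappa}{\mu\,g(\mu)} .$$

Using $g(\mu_0)=\sqrt\rho$, we get $\psi(\max\{\kappa,\mu_0\})=1/\alpha(\kappa)$. By continuity, there is a rational $\mu\ge\max\{1,\kappa\}$ with $\alpha'\psi(\mu)<1$. Choose $\delta\in(0,1)$ such that

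$$\alpha'\big(g(\mu)\psi(\mu)+(2m+1)\rho\delta\big)<g(\mu)-\rho\delta. \tag{5}$$

Apply the gap property with $\varphi_0=1-\kappa/\mu$ and $\varphi_l=1/(\beta\mu)$ for $l\in[m]$. Set $f_j=g(\mu)$ and $w_j=0$ on $V_0$, and set $f_j=1$ and $w_j=\rho-1$ elsewhere. Impose the budgets

$$\sum_{j\in V_l}x_j\le\lfloor\varphi_lK\rfloor\qquad\text{for all } l\in[m].$$

Assumption 1 holds, and $F(x,y)=\sum_j(f_j+w_j(1-x_j))y_j$.

In case (a), take the given $y$ and reduce as many of its elements as the budgets allow. Block $0$ costs at most $g(\mu)\varphi_0K+\rho\delta K$. In any other block, at most $\delta K+1\le2\delta K$ elements of $y$ remain unreduced, so block $l$ costs at most $\varphi_lK+2\rho\delta K$. Hence

$$\mathrm{OPT}\le K\big(g(\mu)\psi(\mu)+(2m+1)\rho\delta\big).$$

In case (b), take any $y\in Y$ and any $x$ with $Bx\le\beta b$, and let $l$ satisfy $|y\cap V_l|\ge(1-\delta)K$. If $l=0$, then $F(x,y)\ge g(\mu)(1-\delta)K\ge K(g(\mu)-\rho\delta)$. If $l\ge1$, at most $K/\mu$ elements of $V_l$ are reduced, so

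$$F(x,y)\ge\rho(1-\delta)K-(\rho-1)\frac K\mu=K\big(g(\mu)-\rho\delta\big).$$

By (5), the value of a pair as in the statement tells the two cases apart. □

**Remark 1.** For $m=1$, we may include $V_0$ in the budget, since $w=0$ there. The lower bound $(1+\sqrt\rho)/2$ thus holds for $X=\{x\in\{0,1\}^n\mid e^\top x\le k\}$. In particular, no constant ratio is valid for all $\rho$ unless P = NP. Moreover, for $m=1$ the sets in Proposition 4 are the vertex covers of a bipartite graph. Under SSEH, the bound therefore persists when $X$ and $Y$ each have a TU formulation.

**Remark 2.** If $Y$ is accessible only through a solver for (Combinatorial), the lower bound is unconditional. In Proposition 3, replace the formula by a black box that accepts at most one of the $2^\nu$ assignments. Each solver call can be simulated with at most $(m+1)N$ evaluations of the box. Deciding whether some assignment is accepted takes $\Omega(2^\nu)$ evaluations, and $n=O(\nu^2)$. Any constant ratio below $\alpha(m/\beta)$ therefore needs $2^{\Omega(\sqrt n)}$ solver calls.

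## 5. Conclusions

Under Assumption 1, and for a fixed number of rows of $D$, the polynomial cases of Arslan and Poss extend to $m$ additional budget constraints with ratio $\alpha(m)$. The ratio becomes $\alpha(m/\beta)$ if the budgets may be exceeded by a factor $\beta$. For fixed $m$, $\rho$ and $\beta$, it is attained in polynomial time, and no smaller constant is valid for all polynomially solvable deterministic problems unless P = NP.

Two questions remain open. For a single general knapsack constraint, our running time contains a factor $n^{O(\sqrt\rho)}$, and we do not know whether it is needed. Also, our lower bounds concern the worst deterministic problem, so particular problems may admit better ratios. It would be useful to know which classical problems besides minimum cut reach the bound.
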